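# The cost of $L_q$ thresholding beyond $q=\frac12,\frac23$: a quantitative Abel–Ruffini theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The closed-form formulas for $L_{1/2}$ and $L_{2/3}$ thresholding solve the pixel-wise step of image deconvolution in a fixed number of operations. We determine how well formulas of the same kind can approximate the thresholding operator for other exponents. A formula may use arbitrary constants, arithmetic, radicals (a $k$-th root costs $\log_2 k$) and roots of cubic and quartic equations. The best of $S$ formulas may be selected for free, as with a look-up table. Put $\Lambda=\log(1/\varepsilon)/\log(2S)$. For each fixed rational $q\in(0,1)$ other than $\frac12$ and $\frac23$, the least cost of accuracy $\varepsilon$ on a fixed interval above the threshold is $\Theta(\log\Lambda)$ as $\Lambda\to\infty$. Thus a table followed by Newton's method is optimal up to a constant factor. The lower bound also holds for irrational $q$, and for every algebraic function that is not solvable by radicals. For $q=\frac12,\frac23$, the cost becomes $\Theta(\log\Lambda)$ when three pixels are optimized jointly. General exponentials and logarithms are outside our model.

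**Keywords:** Thresholding formula; $L_q$ regularization; Image deconvolution; Look-up table; Lower bound; Monodromy

## 1. Introduction

A blurred photograph is usually modeled as a sharp image convolved with a kernel and corrupted by noise. An effective way to recover the image is to penalize its gradients by the non-convex function $|\cdot|^q$, $0<q<1$. Half-quadratic splitting [2] then alternates a Fourier step with one scalar problem for each gradient entry:

$$f_q(a)=\operatorname*{argmin}_x\{(x-a)^2+\lambda|x|^q\}. \tag{1.1}$$

Krishnan and Fergus [2] solved (1.1) by a look-up table or, for $q=\frac12,\frac23$, by selecting among the roots of a cubic or a quartic. Xu et al. [3] gave a closed-form thresholding formula for $q=\frac12$. Cao, Sun and Xu [1] gave one for $q=\frac23$, and showed that the two formulas speed up deconvolution considerably. Other exponents are handled by iteration [4,5] or by series [6]. Shen and Yu [6] also report a Galois-theoretic classification of the rational exponents that have exact formulas in radicals.

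The absence of an exact formula says little about computation, where accuracy $\varepsilon$ is enough. It does not exclude a formula of fixed length whose constants can be tuned to approximate $f_{3/4}$ arbitrarily well. Nor does it exclude a method that calls the $L_{2/3}$ formula and converges much faster than Newton's method. How far can the approach of [1] be pushed if approximation is allowed?

The classical lower bounds do not answer this question. Paterson [7] and Kung [8] bounded the efficiency of rational iterations. Renegar [9] proved that approximating zeros of polynomials of fixed degree takes $\Theta(\log\log(1/\varepsilon))$ arithmetic operations and comparisons. Related bounds are known for square roots when the floor function is allowed [10], and for rational neural networks [11]. None of these models contains exact radicals. Once radicals are allowed, degree counting alone cannot work, because for rational $q$ the target $f_q$ is itself algebraic of fixed degree.

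In this work we obtain the optimal order of the cost in the presence of radicals. In the model of Section 2.2, and with $\Lambda=\log(1/\varepsilon)/\log(2S)$ tending to infinity, our contributions are as follows.

- For every fixed rational $q\ne\frac12,\frac23$, accuracy $\varepsilon$ with a choice among $S$ formulas costs at least $(\frac12-o(1))\log_2\Lambda$, and $O(\log\Lambda)$ suffices. For irrational $q$ we prove the lower bound with $\frac13$ in place of $\frac12$. Both lower bounds hold even if accuracy is required only on a fixed positive fraction of an interval above the threshold.
- The lower bound with constant $\frac12$ holds for every algebraic function that is not solvable by radicals. This is a quantitative form of the Abel–Ruffini theorem.
- For $q=\frac12,\frac23$, the closed forms solve the two-pixel problem, but the three-pixel problem already costs $\Theta(\log\Lambda)$.

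The proof starts from Arnold's topological proof of the Abel–Ruffini theorem [12,13], which gives a loop that returns a radical formula to its initial value but moves the target. The new step shows that a sufficiently accurate formula must stay close to the target along a suitable translate of that loop, however long the loop is. For this we combine a degree count in the style of Strassen [14], Cartan's estimates [15], and a Pellet-type dominant-term test. The closest antecedent we know is Gonchar's theorem [16] that a function with faster than geometric rational approximation is single-valued.

Section 2 describes the problem and the model of computation. Section 3 gives the lower bound and a matching algorithm. Section 4 compares different exponents and block sizes, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Thresholding formulas and their cost

### 2.1. Formulation

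The operator $f_q$ is odd and vanishes for $|a|<p(\lambda)$, where

$$p(\lambda)=\frac{2-q}{2(1-q)}\big(\lambda(1-q)\big)^{\frac1{2-q}}.$$

For $a>p(\lambda)$, its value is the larger positive root of $x+\frac{\lambda q}{2}x^{q-1}=a$, and this root is simple [4–6]. Rescaling $a$ and $x$ by a common factor, we assume $\lambda q=2$. The equation becomes

$$x+x^{q-1}=a. \tag{2.1}$$

If $q=m/n$ in lowest terms, put $d(q)=2n-m$. With $x=z^n$, Eq. (2.1) reads

$$z^{d(q)}-az^{n-m}+1=0. \tag{2.2}$$

For irrational $q$, put $d(q)=\infty$. Since $d(q)\ge n+1$, one checks that $d(q)\le4$ exactly for $q=\frac12,\frac23$.

### 2.2. Formulas and schemes

Fix an integer $\ell\ge4$. The main case is $\ell=4$. A *formula* is a straight-line program with input $a$ and arbitrary complex constants. Each step computes one of the following:

1. an affine combination of earlier values;
2. the product or quotient of two earlier values;
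3. a $k$-th root of an earlier value, for any $k\ge2$, or a root of a monic polynomial of degree $k\le\ell$ whose coefficients are earlier values.

Let $M$ be the number of steps of type 2. Let $K$ be the product of the numbers $k$ over the steps of type 3, with $K=1$ if there are none. The *cost* is

$$T=M+\log_2K.$$

Affine steps are free. A *run* chooses any root at each step of type 3 and never divides by zero. Its output is the last value.

The formulas of [1,3] fit this model. Their trigonometric and hyperbolic parts reduce to $\cos(\frac13\arccos u)$ and $\cosh(\frac13\operatorname{arccosh}u)$, which are roots of $4w^3-3w=u$.

A *scheme* of size $S$ and cost $T$ is a list of at most $S$ formulas, each of cost at most $T$. It is *$\varepsilon$-accurate at $a$* for a function $f$ if some run of some formula in the list outputs a number within $\varepsilon$ of $f(a)$. Thus all case distinctions and root selections are free. A look-up table with $S$ entries gives a scheme of size $S$.

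For a compact interval $I$, let $T_f(\varepsilon,S)$ be the least cost of a scheme of size $S$ that is $\varepsilon$-accurate at every point of $I$. Throughout, $0<\varepsilon<1$ and

$$\Lambda=\frac{\log(1/\varepsilon)}{\log(2S)}.$$

### 2.3. Assumptions

Let $\mathcal G_\ell$ be the class of finite groups whose composition factors are all cyclic or subquotients of the symmetric group $\mathrm{Sym}(\ell)$. It is closed under subgroups, quotients and extensions. The class $\mathcal G_4$ consists of the solvable groups. Also $\mathrm{Sym}(k)\notin\mathcal G_\ell$ for $k>\ell$, because the alternating group is then non-abelian, simple, and of order greater than $\ell!$.

**Assumption (H).** The interval $I$ is compact and has positive length, and one of the following holds:

- (a) $f$ is an algebraic function, holomorphic near $I$, whose Galois group over $\mathbb C(a)$ is not in $\mathcal G_\ell$;
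- (b) $f=f_q$, $I\subset(p(\lambda),\infty)$, and $d(q)>\ell$.

We use a Riemann surface $Y$ with two functions $\mathsf a,\mathsf x$ that parametrize the continuations of the graph of $f$.

- In case (a), and for rational $q$, let $Y$ be the compact Riemann surface of $f$, and put $\kappa=1$.
- For irrational $q$, let $Y=\mathbb C$, $\mathsf x=e^t$ and $\mathsf a=e^t+e^{-(1-q)t}$, and put $\kappa=2$.

Unless stated otherwise, $C$ denotes a constant depending only on $f$, $I$ and $\ell$. Its value may change from line to line.

## 3. The optimal cost of $L_q$ thresholding

### 3.1. The lower bound

We need three lemmas. Lemma 3.1 describes the output of a formula, Lemma 3.2 provides the loops, and Lemma 3.3 controls polynomials along them. They lead to Theorem 3.4.

**Lemma 3.1.** For every formula there are at most $K$ irreducible polynomials $R\in\mathbb C[a,y]$ with the following properties. Each satisfies

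$$1\le\deg_yR\le K,\qquad \deg_aR\le2^MK,$$

and has Galois group over $\mathbb C(a)$ in $\mathcal G_\ell$. For all but finitely many inputs $a$, the output $y$ of every run satisfies $R(a,y)=0$ for one of them.

**Proof.** Run the formula in an algebraic closure of $\mathbb C(a)$. There are at most $K$ such formal runs. All values that occur, including those of runs stopped by a division by zero, are meromorphic on one compact Riemann surface. Above all but finitely many inputs there is a point at which all these values are finite. Evaluation at that point preserves the factorization of each monic polynomial into linear factors. By induction on the steps, every numerical run is the evaluation of a formal run.

Fix a formal run with output $g$, and let $R$ be the minimal polynomial of $g$ with denominators cleared. The values of the run generate a field $L$ with $[L:\mathbb C(a)]\le K$, so $\deg_yR\le K$. At each root step, the normal closure grows by an extension whose group embeds in a product of cyclic groups or of copies of $\mathrm{Sym}(\ell)$. Hence the Galois group of $R$ is in $\mathcal G_\ell$.

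For a tuple $(u_i)$ in $L$, define $h=-\sum_v\min_i v(u_i)$, where $v$ ranges over the orders of vanishing at the places of $L$. Multiplying the tuple by a nonzero element does not change $h$. Start with $(1,a)$, for which $h\le K$, and append the computed values one at a time.

An affine step does not change $h$. Neither does a root step, because a root of a monic polynomial cannot have a pole of higher order than all the coefficients. After a product, every entry is a product of two old entries, so $h$ at most doubles. The same holds after a quotient, once we multiply the tuple by the denominator.

Thus $g$ has at most $2^MK$ poles. If $g$ is nonconstant, then $\deg_aR\le[L:\mathbb C(g)]\le2^MK$. If $g$ is constant, then $R=y-g$. $\square$

**Lemma 3.2.** Under (H), there are a point $b_0\in\mathbb C$, a finite set $\mathcal F$ of holomorphic germs with distinct values at $b_0$, and loops $\gamma_1,\dots,\gamma_r$ based at $b_0$, such that:

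1. continuation along each $\gamma_j$ permutes $\mathcal F$, and these permutations generate a transitive group $\Gamma\notin\mathcal G_\ell$;
2. for each $a_1\in I$, there is a path $\sigma$ from $a_1$ to $b_0$ along which $f$ continues to a germ in $\mathcal F$.

All these continuations lift to paths in $Y$ on which $\mathsf a$ is locally invertible and $\mathsf x$ is finite.

**Proof.** See Appendix A. $\square$

**Lemma 3.3.** Let $Z\subset Y$ be compact and contain no pole of $\mathsf a$ or $\mathsf x$. There is a constant $C$, depending also on $Z$, with the following property. Let $c\not\equiv0$ be a polynomial in $\mathsf a,\mathsf x$ of total degree at most $D$, where $D\ge1$, and let $0<\eta\le\frac12$. Then there are a number $N(c)>0$ and discs in the $a$-plane, with radii summing to at most $C\eta$, such that

$$\big|\log|c|-\log N(c)\big|\le CD^\kappa\log(1/\eta) \tag{3.1}$$

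at every point of $Z$ where $\mathsf a$ lies outside the discs.

**Proof.** See Appendix B. $\square$

**Theorem 3.4.** Assume (H). For any formula, put $W=K(2^MK)^\kappa$. The inputs $a\in I$ at which some run is within $\varepsilon$ of $f(a)$ lie in a set of Lebesgue measure at most

$$CK^2\,\varepsilon^{1/(CW)}. \tag{3.2}$$

**Proof.** See Appendix C. $\square$

The estimate does not depend on the constants in the formula, however large or small they are. For algebraic $f$ we have $W=2^MK^2$. Up to a constant and a logarithmic factor, the number of correct digits is therefore bounded by a quantity that doubles with each multiplication and grows by $k^2$ with each $k$-th root.

### 3.2. A matching algorithm

Let $z(a)$ be a root of a polynomial $P(a,z)$, holomorphic near $I$ and simple at every point of $I$. For rational $q$, we take $P$ from Eq. (2.2) and $f_q=z^n$. In case (a), we take the minimal polynomial and $f=z$, when the root is simple. The following standard combination of a table and Newton's method uses no radicals.

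> **Algorithm 1. Look-up table with Newton refinement**
>
> **Input:** $a\in I$; table size $S$; number of steps $J$.
>
> **Precomputed:** a fixed polynomial $\Pi$; the midpoints $a_i$ of $S$ equal subintervals of $I$; the table $h_i=z(a_i)-\Pi(a_i)$.
>
> Step 1: Find the subinterval $i$ containing $a$, and set $z=\Pi(a)+h_i$.
>
> Step 2: Repeat $J$ times: $z\leftarrow z-P(a,z)/P_z(a,z)$.
>
> **Output:** $z^n$ for $f_q$, and $z$ in case (a).

**Theorem 3.5.** Assume (H), and let $\Lambda\to\infty$.

1. We have
$$T_f(\varepsilon,S)\ge\Big(\frac1{\kappa+1}-o(1)\Big)\log_2\Lambda .$$
The same bound holds for schemes that are $\varepsilon$-accurate only on a subset of $I$ of measure at least a fixed $\mu>0$.
2. Suppose that $f=f_q$ with $q$ rational, or that $f$ is algebraic and a simple root of its minimal polynomial throughout $I$. Then $T_f(\varepsilon,S)=\Theta(\log\Lambda)$.

**Proof.** A formula of cost at most $T$ has $K\le2^T$ and $W\le2^{(\kappa+1)T}$. Summing (3.2) over the $S$ formulas gives

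$$\mu\le CS\,4^T\exp\Big(-\frac{\log(1/\varepsilon)}{C\,2^{(\kappa+1)T}}\Big).$$

Hence, with a constant that now depends also on $\mu$,

$$\log(1/\varepsilon)\le C\,2^{(\kappa+1)T}(1+T+\log S). \tag{3.3}$$

This gives $\Lambda\le C(1+T)2^{(\kappa+1)T}$ and proves part 1.

For part 2, compactness and simplicity of the root give a constant $C_0\ge1$ with two properties, uniformly in $a\in I$. A Newton step turns an error $e\le1/C_0$ into an error at most $C_0e^2$. The output map is $C_0$-Lipschitz within distance $1/C_0$ of $z(a)$.

By the Weierstrass theorem, choose $\Pi$ with $|\Pi'-z'|\le1/(C_0|I|)$ on $I$. The error after Step 1 satisfies $C_0e_0\le1/(2S)$. Therefore the output error is at most

$$C_0e_J\le(2S)^{-2^J}.$$

The choice $J=\lceil\log_2\Lambda\rceil$ makes this at most $\varepsilon$, at cost $O(1+J)$. $\square$

## 4. Comparison of exponents and block sizes

### 4.1. Different exponents

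If $d(q)\le\ell$, one root step applied to Eq. (2.2), followed by a fixed power, computes $f_q$ exactly. Together with Theorem 3.5, this gives the following dichotomy.

**Corollary 4.1.** Fix a rational $q\in(0,1)$ and a compact interval $I\subset(p(\lambda),\infty)$ of positive length. If $d(q)\le\ell$, then $T_{f_q}(\varepsilon,S)$ is bounded. Otherwise it is $\Theta(\log\Lambda)$ as $\Lambda\to\infty$.

**Table 1.** Cost of thresholding for different exponents.

| $q$ | $d(q)$ | Radicals, cubics and quartics ($\ell=4$) | Quintics also allowed ($\ell=5$) |
|---|---|---|---|
| $\frac12,\ \frac23$ | $3,\ 4$ | bounded | bounded |
| $\frac13,\ \frac34$ | $5$ | $\Theta(\log\Lambda)$ | bounded |
| any other rational | $\ge6$ | $\Theta(\log\Lambda)$ | $\Theta(\log\Lambda)$ |
| irrational | $\infty$ | $\Omega(\log\Lambda)$ | $\Omega(\log\Lambda)$ |

Three consequences follow for $\ell=4$ and $q\ne\frac12,\frac23$.

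First, the bound applies to ordinary branching programs. Suppose a program makes at most $T'$ steps on each input. Each step is an arithmetic operation, a comparison, a root of bounded order, a call to soft, hard, $L_{1/2}$ or $L_{2/3}$ thresholding, or a look-up in a table of size $S$. Its computation paths form a scheme of cost $O(T')$ and size $(2S)^{O(T')}$. By (3.3), $T'=\Omega(\log\Lambda)$. Without tables, this is $\Omega(\log\log(1/\varepsilon))$.

Second, if the cost per pixel is held fixed, then (3.3) forces $S\ge\varepsilon^{-c}$ for some $c>0$ and all small $\varepsilon$. A table of size polynomial in $1/\varepsilon$ is thus unavoidable at fixed cost.

Third, the same lower bounds hold for root-mean-square error on $I$. Indeed, an RMS error of $\varepsilon$ gives an error of at most $2\varepsilon$ on three quarters of $I$.

### 4.2. Different block sizes

For $q=\frac12,\frac23$, one might try to improve the splitting algorithm by optimizing several neighboring pixels jointly. For two pixels, passing to their mean and difference reduces the problem to (1.1), so the formulas of [1,3] suffice. For three pixels, even without blur, the problem is

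$$\min_{x\in\mathbb R^3}\ \sum_{i=1}^3(x_i-y_i)^2+\lambda\big(|x_2-x_1|^q+|x_3-x_2|^q\big). \tag{4.1}$$

**Theorem 4.2.** Let $q\in\{\frac12,\frac23\}$ and $\ell=4$, and fix a sufficiently large $b$. For $y=(-a,0,b)$ with $a\in I=[b,2b]$, problem (4.1) has a unique minimizer. Its coordinate $x_3$ is an algebraic function of $a$, with Galois group $\mathrm{Sym}(9)$ for $q=\frac12$ and $\mathrm{Sym}(16)$ for $q=\frac23$. Moreover, $T_{x_3}(\varepsilon,S)=\Theta(\log\Lambda)$ as $\Lambda\to\infty$.

**Proof.** See Appendix D. $\square$

## 5. Conclusion and future work

Among formulas built from arithmetic, radicals, cubics and quartics, the bounded cost achieved in [1,3] is possible only for $q=\frac12,\frac23$, even when approximation is allowed. For these two exponents it does not extend to three pixels. For every other rational exponent, a table with Newton refinement has the optimal order of cost.

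The results are asymptotic operation counts. We have not computed the constants, and we make no claim about running times at a particular machine precision. We also have no matching upper bound for irrational $q$.

Two further questions are not settled here. One is whether the same order is necessary when exponentials, logarithms and radicals of unbounded order have unit cost. The other is whether thresholding $N$ pixels together must cost $N$ times as much as thresholding one, up to a constant factor.

## Appendix A. The proof of Lemma 3.2

**Case (a).** Remove from $\mathbb C$ the zeros of the discriminant and of the leading coefficient of the minimal polynomial of $f$. Choose $b_0$ in the remaining set, let $\mathcal F$ consist of all branches at $b_0$, and let the $\gamma_j$ generate the fundamental group. The monodromy group is transitive and is isomorphic to the Galois group [13]. For $\sigma$, take any path from $a_1$ to $b_0$ that avoids the removed points, except possibly at its start.

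**Case (b).** Put

$$\nu=1-q,\qquad \beta=2-q,\qquad \omega=e^{2\pi i/\beta},\qquad A(t)=e^t+e^{-\nu t}.$$

Then $\omega$ has multiplicative order $d(q)$, and $A(t+2\pi i/\beta)=\omega A(t)$. The critical points of $A$ are

$$t_j=(\log\nu+2\pi ij)/\beta,\qquad j\in\mathbb Z.$$

They are simple, with critical values $\omega^ja_*$, where $a_*=A(t_0)=\min_{\mathbb R}A$.

*Inverse branches.* Let $\Sigma_j$ be the open strip $\operatorname{Im}t_j<\operatorname{Im}t<\operatorname{Im}t_{j+1}$, and let $\mathbb D=\{|a|<a_*\}$. We have $|A|\ge a_*$ on the boundary of $\Sigma_j$, and $|A|\to\infty$ as $|\operatorname{Re}t|\to\infty$. Hence

$$A:\Sigma_j\cap A^{-1}(\mathbb D)\to\mathbb D$$

is proper. The only zero of $A$ in the strip is the simple zero $(2j+1)\pi i/\beta$. So this map is biholomorphic, with a bounded inverse $\theta_j$.

At a boundary point of $\mathbb D$, the cluster set of $\theta_j$ is connected and lies in a discrete fibre of $A$. Thus $\theta_j$ has a limit there. It extends holomorphically unless that limit is $t_j$ or $t_{j+1}$. In particular, it extends at every boundary point other than $\omega^ja_*$ and $\omega^{j+1}a_*$.

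As $a\to\omega^ja_*$ radially from inside, the two solutions of $A(t)=a$ near $t_j$ are

$$t_j\pm i\sqrt{2(a_*-|a|)/A''(t_0)}\,(1+o(1)).$$

One lies in $\Sigma_j$ and the other in $\Sigma_{j-1}$. They are therefore $\theta_j(a)$ and $\theta_{j-1}(a)$, and a small circle about $\omega^ja_*$ exchanges them.

*The loops.* Take $b_0=0$ and $\mathcal F=\{e^{\theta_0},\dots,e^{\theta_\ell}\}$. The values at $0$ are $\omega^je^{\pi i/\beta}$, which are distinct because $d(q)>\ell$.

For $1\le j\le\ell$, let $\gamma_j$ run radially towards $\omega^ja_*$, go once around it on a small circle, and return. For $0\le h\le\ell$, the inequality $d(q)>\ell$ shows that $\omega^j\in\{\omega^h,\omega^{h+1}\}$ only when $h=j$ or $h=j-1$. If the circle is small enough, $\gamma_j$ therefore exchanges $\theta_{j-1},\theta_j$ and fixes the other $\theta_h$. These transpositions generate $\Gamma=\mathrm{Sym}(\ell+1)\notin\mathcal G_\ell$.

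*The path.* On $I$, the function $\log f_q$ is the inverse of $A$ on $(t_0,\infty)$. Let $\sigma$ follow the real axis from $a_1$ to $0$, passing above $a_*$ on a small semicircle. Along it, $\log f_q$ continues to $\theta_0$. The local inverses of $A$ used above provide the required lifts to $Y$. $\square$

## Appendix B. The proof of Lemma 3.3

We use two estimates of Cartan [15, Chapter I, Theorems 10 and 11].

**(C1)** For $a_1,\dots,a_k\in\mathbb C$ and $\eta>0$, we have $\prod_j|a-a_j|\ge(\eta/e)^k$ outside discs whose radii sum to at most $2\eta$.

**(C2)** Let $F$ be holomorphic on $|t|\le2e\rho$, with $F(0)=1$, and let $0<\eta\le\frac12$. Then

$$\log|F(t)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|t'|\le2e\rho}|F(t')|$$

for $|t|\le\rho$ outside discs whose radii sum to at most $4\eta\rho$.

**The algebraic case.** Fix a smooth metric on the compact surface $Y$. There is a Green function $G$ such that $G(\xi,\zeta)-\log\operatorname{dist}(\xi,\zeta)$ is bounded and, for every nonzero meromorphic function $c$,

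$$\log|c(\xi)|=\log N(c)+\sum_\zeta\operatorname{ord}_\zeta(c)\,G(\xi,\zeta) \tag{B.1}$$

with a constant $N(c)>0$ [17, Chapter II].

Our function $c$ has at most $CD$ poles, all among the poles of $\mathsf a$ and $\mathsf x$. It has equally many zeros. Choose a compact neighborhood $Z'$ of $Z$ that avoids the poles of $\mathsf a$ and $\mathsf x$.

For $\xi\in Z$, the poles and the zeros outside $Z'$ contribute $O(D)$ in total to (B.1). Each zero $\zeta\in Z'$ contributes at most $C$. It contributes at least $\log|\mathsf a(\xi)-\mathsf a(\zeta)|-C$, since $\mathsf a$ is Lipschitz on $Z'$. Applying (C1) to the points $\mathsf a(\zeta)$ proves (3.1) with $\kappa=1$.

**Irrational $q$.** Here $c(t)=\sum_jb_je^{\lambda_jt}$ has at most $H=(D+1)^2$ distinct real frequencies, and $|\lambda_j|\le H$. Put $N(c)=\max_{|t|\le1}|c(t)|$. We first prove a growth estimate of a type due to Tijdeman [18]:

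$$|c(t)|\le N(c)\,e^{3H|t|}. \tag{B.2}$$

Interpolate $\lambda\mapsto e^{\lambda t}$ at the $\lambda_j$ in Newton's form. This gives

$$c(t)=\sum_{k}\delta_k(t)\,\big[(\partial-\lambda_1)\cdots(\partial-\lambda_k)c\big](0),$$

where $k<H$ and $\delta_k(t)$ is a divided difference of order $k$. The Hermite–Genocchi formula gives $|\delta_k(t)|\le|t|^ke^{H|t|}/k!$. Cauchy's estimate gives $|c^{(h)}(0)|\le h!\,N(c)\le H^hN(c)$ for $h<H$. So the bracket has modulus at most $(2H)^kN(c)$. Summing over $k$ proves (B.2).

Now (B.2) gives the upper bound in (3.1). For the lower bound, choose $|t_*|\le1$ with $|c(t_*)|=N(c)$. Apply (C2) to $c(t_*+t)/c(t_*)$, with $\rho$ fixed so that $Z$ lies within distance $\rho-1$ of the origin. This gives (3.1) with $\kappa=2$, outside discs in the $t$-plane of total radius $O(\eta)$. Those that meet $Z$ lie in a fixed bounded set, on which $\mathsf a$ is Lipschitz. Their images are covered by discs of total radius $O(\eta)$ in the $a$-plane. $\square$

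## Appendix C. The proof of Theorem 3.4

Put $D=2^MK$, so that $W=KD^\kappa$. Fix one of the at most $K$ polynomials $R$ from Lemma 3.1, and let

$$E=\{a\in I:\ R(a,y)=0\text{ for some }y\text{ with }|y-f(a)|\le\varepsilon\}.$$

It suffices to prove $|E|\le CK\varepsilon^{1/(CW)}$.

**Step 1: Fixing the paths.** Fix $a_1\in I$ and take the paths of Lemma 3.2. After a small deformation, they are polygonal and have no horizontal edge.

Choose $0<\delta<1$ so small that, for every real $s$ with $|s|\le\delta$, the translates $\sigma+s$ and $\gamma_j+s$ have the same continuation properties. We also require the values of the germs in $\mathcal F$ at $b_0+s$ to be at least $2\delta$ apart. The lifts of all these translates lie in one compact set $Z\subset Y$ containing no pole of $\mathsf a$ or $\mathsf x$.

None of these choices depends on $R$ or $\varepsilon$. Finitely many intervals $[a_1-\delta,a_1+\delta]$ cover $I$, so we may replace $E$ by its intersection with one of them.

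Set $\eta=\varepsilon^{1/(C_1W)}$, with a large constant $C_1$ to be chosen. We shall prove $|E|\le CK\eta$. This is trivial if $\eta>\frac12$, so assume $\eta\le\frac12$.

**Step 2: A circle that no root can cross.** Expand $R$ around the target:

$$R(\mathsf a,\mathsf x+w)=\sum_{j=0}^Kc_jw^j.$$

Each $c_j$ is a polynomial in $\mathsf a,\mathsf x$ of degree at most $2D$, and not all of them vanish identically. Apply Lemma 3.3 to each nonzero $c_j$. We obtain a union $\mathcal E$ of discs, with total radius at most $CK\eta$, such that

$$\big|\log|c_j|-\log N(c_j)\big|\le B:=CD^\kappa\log(1/\eta) \tag{C.1}$$

at all points of $Z$ above the complement of $\mathcal E$.

Put $\Delta=2B+\log4$. Since $\log(1/\eta)\ge\log2$,

$$2K\Delta+\log(1/\delta)\le C_2W\log(1/\eta),$$

where $C_2$ does not depend on $C_1$. Choose $C_1>C_2$. Then $\log(\delta/\varepsilon)>2K\Delta$.

For the nonzero $c_j$, consider the lines $\tau\mapsto\log N(c_j)+j\tau$. Their upper envelope has at most $K$ corners. Hence some $\tau\in(\log\varepsilon,\log\delta)$ is at distance at least $\Delta$ from every corner.

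One line, say the one of slope $j_0$, is highest throughout $[\tau-\Delta,\tau+\Delta]$. At $\tau$ it therefore exceeds the line of slope $j$ by at least $|j-j_0|\Delta$. By (C.1), for $|w|=e^\tau$,

$$\sum_{j\ne j_0}\frac{|c_jw^j|}{|c_{j_0}w^{j_0}|}\le\sum_{j\ne j_0}e^{2B-|j-j_0|\Delta}\le2\sum_{h\ge1}4^{-h}<1.$$

Consequently,

$$R(\mathsf a,\mathsf x+w)\ne0\quad\text{for }|w|=e^\tau, \tag{C.2}$$

at every point of $Z$ above the complement of $\mathcal E$.

**Step 3: Avoiding the discs.** For a fixed non-horizontal segment and a disc of radius $\rho$, the real translations that make them meet form a set of length $O(\rho)$. So the shifts $s$ for which one of $\sigma+s,\gamma_1+s,\dots,\gamma_r+s$ meets $\mathcal E$ have total measure at most $C_3K\eta$. Only finitely many further shifts make a path meet a zero of the discriminant or of the leading coefficient of $R$.

Suppose that $|E|>C_3K\eta$. Then there is a shift $s$ avoiding all these exceptions with $a_1+s\in E$. Choose a root $g$ of $R(a_1+s,\cdot)$ within $\varepsilon$ of $f(a_1+s)$.

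Continue $g$ and $f$ along $\sigma+s$, and then along any word in the loops $\gamma_j+s$ and their inverses. Their difference is continuous and initially has modulus less than $e^\tau$. By (C.2), its modulus never equals $e^\tau$. Hence

$$|g-f|<e^\tau<\delta \tag{C.3}$$

along the whole path, whatever the length of the word.

**Step 4: Choosing the word.** The free group $\Phi$ on these loops acts on the roots of $R$ at $b_0+s$ and on $\mathcal F$. Call the two homomorphisms $\pi_R$ and $\pi_f$. The group $\pi_R(\Phi)$ is a subgroup of the monodromy group of $R$, so it lies in $\mathcal G_\ell$. On the other hand, $\pi_f(\Phi)=\Gamma\notin\mathcal G_\ell$.

It follows that $\pi_f(\ker\pi_R)$ is a nontrivial normal subgroup of $\Gamma$, since otherwise $\Gamma$ would be a quotient of $\pi_R(\Phi)$. Its set of fixed points is $\Gamma$-invariant and is not all of $\mathcal F$. By transitivity, that set is empty.

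Thus some word fixes every root of $R$ but moves the germ of $f$ reached along $\sigma+s$. Apply (C.3) at $b_0+s$ before and after this word. The same value of $g$ is then at distance less than $\delta$ from two numbers that are at least $2\delta$ apart. This contradiction proves $|E|\le C_3K\eta$. $\square$

## Appendix D. The proof of Theorem 4.2

**The minimizer.** Recall that $\lambda q=2$, and put $n=1/(1-q)\in\{2,3\}$. Comparison with $x=y$ shows that every minimizer satisfies

$$\|x-y\|^2\le\lambda(a^q+b^q)=o(b^2).$$

For large $b$, both differences $u=x_2-x_1$ and $v=x_3-x_2$ exceed $b/2$ on this ball. The Hessian of the objective there is twice the identity plus $O(b^{q-2})$. So the minimizer is unique, and it is analytic in $a$ by the implicit function theorem.

Put $s=u^{-1/n}$ and $r=v^{-1/n}$. Stationarity gives $x=(-a+s,\ r-s,\ b-r)$, and hence

$$a=s^{-n}+2s-r,\qquad b=r^{-n}+2r-s. \tag{D.1}$$

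Substituting $s=r^{-n}+2r-b$ expresses $a$ as a rational function $\phi_b(r)$. Its poles have total order $n(n+1)$ at the zeros of $s$, order $n$ at $r=0$, and order $1$ at infinity. Thus $\deg\phi_b=(n+1)^2$. The Galois group of $x_3=b-r$ is the monodromy group of $\phi_b$.

Put $U=2-ns^{-n-1}$ and $V=2-nr^{-n-1}$. Then

$$\phi_b'=UV-1,\qquad \phi_b''=n(n+1)\big(s^{-n-2}V^2+r^{-n-2}U\big).$$

A critical point with finite value has $s,r\in\mathbb C\setminus\{0\}$ and $UV=1$. Each value of $U$ allows only finitely many such pairs $(s,r)$, and hence only finitely many $b$.

**The critical points are simple for all but finitely many $b$.** If also $\phi_b''=0$, then $s^{-n-2}=-r^{-n-2}U^3$. Raising this to the power $n+1$ gives

$$(2-U)^{n+2}=(-1)^{n+1}(2-1/U)^{n+2}U^{3n+3}.$$

This equation fails at $U=2$, so it has finitely many solutions.

**The finite critical values are distinct for all but finitely many $b$.** Otherwise, since critical points depend algebraically on $b$, two distinct branches $(s,r)$ and $(\tilde s,\tilde r)$ have equal critical values on a disc of values of $b$.

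The derivative of a critical value with respect to $b$ is $\partial_b\phi_b=-U$. Thus $\tilde U=U$ and $\tilde V=V$. This means $\tilde s=\zeta s$ and $\tilde r=\xi r$, where $\zeta^{n+1}=\xi^{n+1}=1$. By (D.1),

$$(\zeta-1)(s^{-n}+2s)=(\xi-1)r,\qquad(\xi-1)(r^{-n}+2r)=(\zeta-1)s.$$

If either of $\zeta,\xi$ equals $1$, then both do, and the branches coincide. Otherwise, multiplying the two equations gives

$$\Big(2+\frac{2-U}{n}\Big)\Big(2+\frac{2-1/U}{n}\Big)=1.$$

This equation fails at $U=1$. It therefore allows only finitely many $U$, and so only finitely many $b$, which is a contradiction.

**The Galois group and the cost.** For large $b$, the monodromy around every finite branch point is thus a transposition. These transpositions generate the monodromy group, which is transitive. Hence the group is $\mathrm{Sym}((n+1)^2)$.

Finally, $s$ and $r$ are small at the minimizer, so $\phi_b'=UV-1\ne0$ throughout $I$. The root is simple, and Theorem 3.5 applies. $\square$

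## References

[1] W. Cao, J. Sun, Z. Xu, Fast image deconvolution using closed-form thresholding formulas of $L_q$ $(q=\frac12,\frac23)$ regularization, J. Vis. Commun. Image Represent. 24 (2013) 31–41.

[2] D. Krishnan, R. Fergus, Fast image deconvolution using hyper-Laplacian priors, in: Advances in Neural Information Processing Systems, 2009.

[3] Z. Xu, X. Chang, F. Xu, H. Zhang, $L_{1/2}$ regularization: a thresholding representation theory and a fast solver, IEEE Trans. Neural Netw. Learn. Syst. 23 (2012) 1013–1027.

[4] G. Marjanovic, V. Solo, On $l_q$ optimization and matrix completion, IEEE Trans. Signal Process. 60 (2012) 5714–5724.

[5] W. Zuo, D. Meng, L. Zhang, X. Feng, D. Zhang, A generalized iterated shrinkage algorithm for non-convex sparse coding, in: ICCV, 2013.

[6] L. Shen, J. Yu, Exact series and error-controlled evaluation of the nonconvex $\ell_p$ proximity operator, arXiv:2606.31951, 2026.

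[7] M.S. Paterson, Efficient iterations for algebraic numbers, in: Complexity of Computer Computations, Plenum, 1972, pp. 41–52.

[8] H.T. Kung, A bound on the multiplicative efficiency of iteration, J. Comput. Syst. Sci. 7 (1973) 334–342.

[9] J. Renegar, On the worst-case arithmetic complexity of approximating zeros of polynomials, J. Complexity 3 (1987) 90–113.

[10] N.H. Bshouty, Y. Mansour, B. Schieber, P. Tiwari, A tight bound for approximating the square root, Inf. Process. Lett. 63 (1997) 211–213.

[11] M. Tang, A. Townsend, Rational neural networks have expressivity advantages, arXiv:2602.12390, 2026.

[12] V.B. Alekseev, Abel's Theorem in Problems and Solutions, Kluwer, 2004.

[13] A. Khovanskii, Topological Galois Theory, Springer, 2014.

[14] V. Strassen, Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten, Numer. Math. 20 (1973) 238–251.

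[15] B.Ya. Levin, Distribution of Zeros of Entire Functions, revised ed., American Mathematical Society, 1980.

[16] A.A. Gonchar, A local condition of single-valuedness of analytic functions, Math. USSR-Sb. 18 (1972) 151–167.

[17] S. Lang, Introduction to Arakelov Theory, Springer, 1988.

[18] R. Tijdeman, On the number of zeros of general exponential polynomials, Indag. Math. 33 (1971) 1–7.
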